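# Reusing Historical Trajectories in Noisy Natural Policy Gradient: Implicit Regularization and the Long-Run Law of the Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural policy gradient can be run on its last $K$ batches by means of importance weights. With an exact Fisher matrix, the known limit ODE and asymptotic covariance of this method do not depend on $K$. We ask whether reuse nevertheless changes which policies the method prefers. We show that it does when the noise is strong enough to survive the small-step limit. We derive a diffusion limit for general smooth policy classes, in which reuse adds a drift proportional to $1-1/K$. For directly parameterized policies in a finite Markov decision process, we obtain the long-run law of the policy in closed form. Without reuse, the policy collapses to a deterministic one. With $K\ge2$ and the usual policy likelihood ratio, its limiting density is proportional to
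$$e^{\eta(\pi)/T}\Big(\det(I-\gamma P_\pi)\prod_{s,a}\pi(a|s)\Big)^{-1/K},$$
where $\eta$ is the return, $P_\pi$ is the transition matrix, and $T$ measures the noise. With the exact occupancy ratio, the determinant has exponent $-1$ instead. Consequently, when all policies tie, the approximate ratio prevents collapse uniformly in the horizon if and only if $K\ge3$. The exact ratio does so for no $K$.

## 1 Introduction

Policy gradient methods improve a parameterized policy from sampled experience. Natural policy gradient [1] preconditions each step by the inverse Fisher information matrix (FIM). When experience is expensive, old batches can be kept and reweighted toward the current policy.

Lin, Wang and Zhou [2] analyze this scheme, which they call RNPG, with a window of $K$ batches. They show that it has the same limit ODE as the on-policy method. This holds both for the exact ratio of occupancy measures and for the cheaper ratio of action probabilities used in [3]. Near an isolated optimum they obtain a Gaussian limit, in which $K$ affects only the variance caused by estimating the FIM.

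A reused sample has already influenced the iterate at which it is evaluated, so the estimator is biased. This was noted in simulation optimization [4, 5], and a related overestimation of returns is studied in [6]. Recent finite-time analyses control such dependence and bound the gradient norm of the output [7, 8]. These works treat the bias as an error to be bounded or reduced. They do not determine where it takes the policy, and a bound on the gradient norm cannot distinguish between equally good policies.

Noise is known to have a preference of its own. On-policy stochastic natural policy gradient can commit to a suboptimal deterministic policy [9, 10]. Finite steps also break the parameterization invariance of the natural gradient [11]. In supervised learning, Smith et al. [12] study the stationary law of minibatch natural gradient and modify the update to preserve invariance.

In this paper, we ask which policies RNPG selects under persistent noise, and how the answer depends on the reuse size and the likelihood ratio. To our knowledge, this question has not been studied. We make three contributions.

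1. We prove a diffusion limit on the whole parameter set, for an exact or a sampled FIM. It has the covariance structure found in [2], and a drift that is invisible in the scaling used there.
2. For an exact FIM, we identify the drift geometrically. It removes all but a fraction $1/K$ of the generator's dependence on the parameterization.
3. For direct parameterization, we find the limiting law of the last iterate. The law gives sharp thresholds on $K$ for policy collapse, and it separates the two likelihood ratios.

Several ingredients are classical. Drift caused by correlated noise goes back to Wong and Zakai [13], and Fixman [14] obtains a divergence drift by evaluating the same random force twice. Our noise scaling is the one used for SGD in [15]. For one state, our limit is a Wright–Fisher diffusion, whose stationary law is Wright's formula [16]. For the degenerate parabolic equation that arises with many states, we use the theory of Epstein and Mazzeo [17].

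Section 2 specifies the algorithm. Section 3 derives the diffusion limit, Section 4 finds the long-run law, and Section 5 draws two consequences. Section 6 concludes. The lemmas are proved in the appendix.

## 2 Problem Formulation and Algorithm

### 2.1 Preliminaries: Markov Decision Process and Natural Gradient

Consider a Markov decision process (MDP) with finitely many states, $k_s<\infty$ actions at state $s$, and discount factor $\gamma\in(0,1)$. The initial distribution $\rho_0$ has full support.

A policy $\pi_\theta$ has expected discounted return $\eta(\theta)$, advantage function $A^\theta$, and discounted state visitation distribution $d_\theta(s)\ge(1-\gamma)\rho_0(s)$. For $\xi=(s,a)$, put
$$d_\theta(\xi)=d_\theta(s)\pi_\theta(a|s),\qquad \psi_\theta(\xi)=\nabla\log\pi_\theta(a|s).$$
Write $\mathbb E_\theta$ for expectation under sampling from $d_\theta$. The policy gradient and the FIM are
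$$\nabla\eta=\frac{\mathbb E_\theta[A^\theta\psi_\theta]}{1-\gamma},\qquad F=\mathbb E_\theta[\psi_\theta\psi_\theta^\top].$$

### 2.2 Reusing Historical Trajectories with Noisy Advantages

At iteration $n$, the algorithm draws $B$ independent samples $\xi_n^i\sim d_{\theta_n}$. As in [2], it evaluates advantages under the current policy. We add an observation error $\sigma\zeta_n^i$, such as reward noise, which stays attached to the sample when it is reused. The $\zeta_n^i$ are bounded and i.i.d., with mean zero and variance one. They are independent of the past and of the current samples.

Let $w_\theta(\xi)=d_\theta(s)^{1-\chi}\pi_\theta(a|s)$. The choice $\chi=0$ gives the *exact ratio*, and $\chi=1$ gives the *policy ratio*. The update is
$$\widehat{\nabla\eta}_n=\frac1{(1-\gamma)KB}\sum_{m=n-K+1}^n\sum_{i=1}^B\frac{w_{\theta_n}(\xi_m^i)}{w_{\theta_m}(\xi_m^i)}\big(A^{\theta_n}(\xi_m^i)+\sigma\zeta_m^i\big)\psi_{\theta_n}(\xi_m^i),$$
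$$\theta_{n+1}=\operatorname{Proj}_\Theta\big(\theta_n+\alpha\widehat M_n\widehat{\nabla\eta}_n\big).\tag{1}$$
The projection is Euclidean, and terms with $m<0$ are omitted. With an *exact FIM*, $\widehat M_n=F(\theta_n)^{-1}$. With a *sampled FIM*, $\widehat M_n=(\epsilon I+B^{-1}\sum\psi\psi^\top)^{-1}$ is computed from a separate fresh batch, with $\epsilon>0$ fixed, as in the analysis of [2].

We fix the MDP, $K$ and $B$. We let $\alpha\to0$ while holding fixed the *temperature*
$$T=\frac{\alpha\sigma^2}{2B(1-\gamma)^2}>0.$$
In this regime, signal and noise both matter over $1/\alpha$ iterations. If all advantages vanish, then (1) depends on $\alpha$ and $\sigma$ only through $\alpha\sigma$. In that case our limit is simply the small-step limit at a fixed noise level.

### 2.3 Drift Caused by Using a Sample Twice

An informal calculation shows the mechanism. Take one state, two actions, zero rewards, an exact FIM, $B=1$ and $K=2$. Let the parameter $y$ be the probability of the first action, and put $\tau=\alpha\sigma/(1-\gamma)$.

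A sample of the first action moves $y$ by $\frac\tau2\zeta(1-y)$. Its second use, at the new point $y'$, contributes $\frac\tau2\zeta\,y'(1-y')/y$. Since $y'$ contains the first move, the second has mean approximately $\frac{\tau^2}4(1-2y)(1-y)/y$. Averaging over both actions gives
$$\tfrac{\tau^2}{4}(1-2y).$$
Reuse therefore pushes the policy toward uniform. The push has the same order as the variance $\tau^2y(1-y)$ contributed by each sample, so it affects the long-run law however small the step is.

### 2.4 Summary of Main Results

For direct parameterization and an exact FIM, the results are as follows. The last two rows assume that all policies have the same return.

| | $K=1$ | $K=2$ | $K\ge3$ |
|---|---|---|---|
| Fixed MDP | collapse | no collapse | no collapse |
| Policy ratio, worst case as $\gamma\to1$ | collapse | collapse | no collapse |
| Exact ratio, worst case as $\gamma\to1$ | collapse | collapse | collapse |

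## 3 Diffusion Analysis

### 3.1 Regularity Conditions

We work under one of two alternative assumptions.

**Assumption 1 (smooth policy class).**

- (A.1.1) $\Theta$ is a fixed compact convex set with nonempty interior and $C^\infty$ boundary.
- (A.1.2) On a neighborhood of $\Theta$, the policy is positive and $C^\infty$ in $\theta$, and $F$ is positive definite. The FIM may be exact or sampled.

**Assumption 2 (direct parameterization).**

- (A.2.1) The parameter is the policy itself, and the FIM is exact. Derivatives and inverses are taken within the affine hull of the policy polytope $\Pi$.
- (A.2.2) $\Theta=\Pi_\delta:=\{\pi\in\Pi:\pi(a|s)\ge\delta\text{ for all }s,a\}$, where $\delta\to0$ and $\sqrt\alpha/\delta\to0$.

Condition (A.2.2) lets the probability floor vanish while keeping it large compared with one step.

Put $h=\sqrt\alpha$ and $\Lambda=\sup_{\theta\in\Theta,\xi}1/w_\theta(\xi)$. Under either assumption, $h\Lambda\to0$. Throughout, $\alpha$ is sufficiently small, and constants $C$ do not depend on $\alpha$, $\delta$, $n$ or $\theta_0$.

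### 3.2 Convergence to a Reflected Diffusion

Write $\partial_U$ for the derivative in direction $U$, and define
$$M=\mathbb E_\theta[\widehat M],\qquad U_\xi=M\psi_\theta(\xi),\qquad \Sigma_1=MFM,\qquad \Sigma_2=\mathbb E_\theta[\widehat MF\widehat M]-\Sigma_1,$$
$$b=\mathbb E_\theta\big[\partial_{U_\xi}U_\xi+\big(U_\xi^\top\nabla\log w_\theta(\xi)\big)U_\xi\big].\tag{2}$$
The first term of $b$ comes from re-evaluating an old sample, and the second from reweighting it. The limiting generator is
$$\mathcal L_Kf=\Big(M\nabla\eta+T\big(1-\tfrac1K\big)b\Big)^{\!\top}\nabla f+T\operatorname{tr}\Big(\big(\Sigma_1+\tfrac1K\Sigma_2\big)\nabla^2f\Big).\tag{3}$$

**Theorem 1.** *Under Assumption 1, let $\vartheta_t$ be the diffusion with generator $\mathcal L_K$, normally reflected at $\partial\Theta$ and started at $\theta_0$. For every $t>0$ and $g\in C_c^\infty(\operatorname{int}\Theta)$,*
$$\max_{n\alpha\le t}\big|\mathbb Eg(\theta_n)-\mathbb Eg(\vartheta_{n\alpha})\big|\le C_{g,t}\sqrt\alpha.$$

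Up to normalization, $\Sigma_1+\Sigma_2/K$ is the covariance in [2, Theorem 2] for our noise. In that paper the noise level is fixed, so $T=O(\alpha)$. The new drift is then smaller than the fluctuations of order $\sqrt\alpha$ around an isolated optimum.

The proof has three steps. We expand one update, sum the expansion along a solution of the backward equation, and bound the total projection. Write (1) as $\theta_{n+1}=\theta_n+u_n+z_n$, where $u_n=\alpha\widehat M_n\widehat{\nabla\eta}_n$ and $z_n$ is the projection term. For an interval $I$ of iterations, put $Z_I=\sum_{n\in I}\mathbb E|z_n|$.

**Lemma 1.** *Under either assumption, $|z_n|\le|u_n|\le Ch$. For $n\ge K$ and $f\in C^3(\Theta)$,*
$$\Big|\mathbb E\big[f(\theta_{n+1})-f(\theta_n)-\alpha\mathcal L_Kf(\theta_n)-\nabla f(\theta_{n+1})^\top z_n\big]\Big|\le C\|f\|_{C^3}\,h\Lambda\Big(\alpha+\sum_{j=n-K+1}^n\mathbb E|z_j|\Big).$$

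**Lemma 2.** *Let $v$ be a smooth solution of $\partial_tv=\mathcal L_Kv$, on $[0,t]\times\Theta$ under Assumption 1 or on $[0,t]\times\Pi$ under Assumption 2. Let $I=\{n_0,\dots,n_0+N-1\}$ with $N\alpha\le t$. Then*
$$\big|\mathbb Ev(0,\theta_{n_0+N})-\mathbb Ev(N\alpha,\theta_{n_0})\big|\le C_{v,t}\big(h\Lambda(1+Z_I)+Z_I\big).$$
*Under Assumption 1, the final term $Z_I$ can be dropped if $v$ has zero normal derivative on $\partial\Theta$.*

**Proof of Theorem 1.** A nonzero $z_n$ points along the inward normal at $\theta_{n+1}$. Choose a smooth $f$ whose gradient on $\partial\Theta$ is the inward unit normal, so that $\nabla f(\theta_{n+1})^\top z_n=|z_n|$. Summing Lemma 1 over an interval with $\alpha|I|\le t$ gives $Z_I\le C_t+ChZ_I$. Hence $Z_I$ is bounded.

The operator $\mathcal L_K$ has smooth coefficients. It is uniformly elliptic because $\Sigma_1\succ0$ and $\Sigma_2\succeq0$. Since $g$ vanishes near the boundary, it satisfies the Neumann compatibility conditions of every order. The Neumann problem with initial value $g$ therefore has a solution that is smooth on $[0,t]\times\Theta$ [18, Chapter IV, Theorem 5.3]. By Itô's formula, this solution is $v(r,\theta)=\mathbb E[g(\vartheta_r)\mid\vartheta_0=\theta]$. Lemma 2 completes the proof. ∎

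### 3.3 Geometry of the Reuse Drift

Suppose the FIM is exact. Write $F^{kl}$ for the entries of $F^{-1}$, and sum over repeated indices. Amari's $\beta$-connection [19], averaged over states, defines the Laplacian
$$\Delta^{(\beta)}f=F^{kl}\Big(\partial_{kl}f-F^{ij}\,\mathbb E_\theta\Big[\big(\partial_{kl}\log\pi_\theta+\tfrac{1-\beta}2\psi_k\psi_l\big)\psi_j\Big]\partial_if\Big).$$
The values $\beta=-1$ and $\beta=1$ give the mixture and exponential connections. Also let $W=\mathbb E_\theta[U_\xi U_\xi^\top\nabla\log d_\theta(s)]$.

**Theorem 2.** *With an exact FIM, wherever the policy is smooth and positive and $F$ is invertible,*
$$\mathcal L_K=\tfrac1K\mathcal L_1+\big(1-\tfrac1K\big)\mathcal L_\infty,\qquad \mathcal L_\infty f=(F^{-1}\nabla\eta-\chi TW)^\top\nabla f+T\Delta^{(1)}f.$$
*The operator $\mathcal L_\infty$ is invariant under smooth changes of parameter. If $\pi_\theta$ is affine in $\theta$, then moreover:*

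*(a) for the exact ratio, $\mathcal L_Kf=(F^{-1}\nabla\eta)^\top\nabla f+T\Delta^{(1-2/K)}f$;*

*(b) for the policy ratio, $b=\operatorname{div}F^{-1}$ and $\mathcal L_\infty f=Te^{-\eta/T}\operatorname{div}(e^{\eta/T}F^{-1}\nabla f)$.*

In (a), the reuse size selects a member of Amari's family. In (b), reuse supplies a fraction $1-1/K$ of the divergence term that Riemannian Langevin samplers add explicitly [20], although (1) never differentiates the FIM. The invariance concerns the generator and does not extend to the Euclidean projection.

**Proof of Theorem 2.** Write $U=F^{-1}\psi$ and $H=\nabla^2\log\pi_\theta$. Differentiating $FU=\psi$ gives
$$F\,\partial_UU=HU-(\partial_UF)U.$$
Since $\mathbb E_\theta[UU^\top]=F^{-1}$, the vector $r=\mathbb E_\theta[(\partial_UF)U]$ has entries $r_j=F^{kl}\partial_kF_{jl}$. Differentiating the definition of $F$ yields
$$r=\mathbb E_\theta\big[(U^\top\nabla\log d_\theta(\xi))\psi+HU+\operatorname{tr}(F^{-1}H)\psi\big].\tag{4}$$
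Insert these identities in (2), and use $w_\theta(\xi)/d_\theta(\xi)=d_\theta(s)^{-\chi}$. We obtain
$$b=-\mathbb E_\theta[\operatorname{tr}(F^{-1}H)\,U]-\chi W.\tag{5}$$
As $\Sigma_1=F^{-1}$ and $\Sigma_2=0$, this is the stated decomposition.

Both $F^{-1}\nabla\eta$ and $W$ transform as vector fields. For the remaining term, fix $\theta^0$ and let $c(\xi)=\nabla f^\top U_\xi$, evaluated at $\theta^0$. These numbers do not depend on the coordinates. The function
$$\theta\mapsto f(\theta)-\mathbb E_{\theta^0}[c(\xi)\log\pi_\theta(a|s)]$$
has zero gradient at $\theta^0$, so its Hessian there is a tensor. The contraction of this Hessian with $F^{-1}$ is $\Delta^{(1)}f(\theta^0)$. This proves invariance.

For an affine policy, $H=-\psi\psi^\top$. The first-order part of $\Delta^{(\beta)}$ is then $(1+\beta)/2$ times that of $\Delta^{(1)}$, which gives (a). For (b), substitute $\nabla\log d_\theta(\xi)=\psi+\nabla\log d_\theta(s)$ in (4). The terms $(U^\top\psi)\psi$ and $HU$ cancel. Hence $\operatorname{div}F^{-1}=-F^{-1}r$ equals (5) with $\chi=1$. ∎

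## 4 Characterization of the Long-Run Law

We now work under Assumption 2 and write $\pi_n$ for $\theta_n$. Let $P_\pi$ be the state transition matrix under $\pi$, and put
$$D(\pi)=\det(I-\gamma P_\pi)>0,\qquad p(\pi)=\prod_{s,a}\pi(a|s).$$
Define
$$q(\pi)=e^{\eta(\pi)/T}\,p(\pi)^{-1/K}D(\pi)^{-\nu},\qquad \nu=\begin{cases}1&\text{for the exact ratio},\\ 1/K&\text{for the policy ratio}.\end{cases}\tag{6}$$
For $K\ge2$, the function $q$ is Lebesgue integrable on $\Pi$. Let $\mu$ be the probability measure with density proportional to $q$.

**Theorem 3.** *Under Assumption 2, let $\alpha\to0$ and $n\alpha\to\infty$, at any relative speed and from any initial policies.*

*(a) If $K\ge2$, then $\pi_n$ converges in distribution to $\mu$.*

*(b) If $K=1$, then $\mathbb E[\pi_n(a|s)(1-\pi_n(a|s))]\to0$ for every $(s,a)$.*

With one state and tied actions, $\mu$ is the symmetric Dirichlet law with parameter $1-1/K$. Reusing a single batch therefore replaces collapse by the Jeffreys prior, which is the arcsine law for two actions. With several states, the determinant couples the states even when every reward is zero.

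To prove the theorem, we first put the generator in divergence form. We then show that the projection disappears in the limit, and finally that the limiting diffusion forgets its starting point. Write $\pi_s=\pi(\cdot|s)$ and $C_s=\operatorname{diag}(\pi_s)-\pi_s\pi_s^\top$.

**Lemma 3.** *The matrix $F^{-1}$ is block diagonal with blocks $C_s/d_\pi(s)$. The vector $U_{(s,a)}$ equals $(e_a-\pi_s)/d_\pi(s)$ in block $s$ and vanishes elsewhere. Moreover, $b=F^{-1}\nabla\log(pD^\chi)$, and*
$$\mathcal L_Kf=\frac Tq\operatorname{div}(qF^{-1}\nabla f).\tag{7}$$
*Explicitly, with $\lambda=T(1-1/K)$,*
$$\mathcal L_Kf=\sum_s\frac{T\operatorname{tr}(C_s\nabla_s^2f)+\big[\lambda(\mathbf 1-k_s\pi_s)+C_s\nabla_s(\eta+\lambda\chi\log D)\big]^\top\nabla_sf}{d_\pi(s)}.\tag{8}$$

Thus the drift is the natural gradient of $\eta+\lambda\log p+\lambda\chi\log D$. Reuse creates a log barrier of the kind added explicitly in [21].

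We use the following result of Epstein and Mazzeo [17, Section 1.4 and Chapters 11–13 of the arXiv version]. Let $L$ be an operator with smooth coefficients on a compact manifold with corners, elliptic in the interior. Suppose that near each boundary point, in coordinates $x_i\ge0$ and $y_k$, it has the form
$$\sum_i a_{ii}x_i\partial_{x_i}^2+\sum_{i\ne j}a_{ij}x_ix_j\partial_{x_i}\partial_{x_j}+\sum_{i,k}b_{ik}x_i\partial_{x_i}\partial_{y_k}+\sum_{k,l}c_{kl}\partial_{y_k}\partial_{y_l}+V,$$
where $a_{ii}>0$, $(c_{kl})\succ0$, and the vector field $V$ satisfies $Vx_i\ge0$ on $\{x_i=0\}$. Then $L$ generates a Feller semigroup $S_t$ with $S_t1=1$. For smooth $g$, the function $S_tg$ solves $\partial_tv=Lv$ and is smooth up to the boundary and up to $t=0$.

The operator (8) has this form on $\Pi$. At a boundary point, eliminate one positive coordinate in each simplex, and take the vanishing coordinates as the $x_i$. On the face $\pi(a|s)=0$, the drift of that coordinate is $\lambda/d_\pi(s)\ge0$. From now on, $S_t$ is the semigroup of (8).

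**Lemma 4.** *For each $t>0$, $\sup_{\alpha|I|\le t}Z_I\to0$ as $\alpha\to0$, uniformly in the initial policy.*

**Lemma 5.** *If $K\ge2$, then $\|S_tg-\mu(g)\|_\infty\to0$ as $t\to\infty$ for every smooth $g$. If $K=1$, then $\|S_tg\|_\infty\to0$ for $g=\pi(a|s)(1-\pi(a|s))$.*

**Proof of Theorem 3.** For smooth $g$ and fixed $t$, Lemmas 2 and 4 give
$$\sup_{n_0\ge0,\ N\alpha\le t}\big|\mathbb Eg(\pi_{n_0+N})-\mathbb E(S_{N\alpha}g)(\pi_{n_0})\big|\to0.\tag{9}$$
Take $N=\lfloor t/\alpha\rfloor$ and $n_0=n-N$. For $K\ge2$, this yields
$$\limsup|\mathbb Eg(\pi_n)-\mu(g)|\le\|S_tg-\mu(g)\|_\infty.$$
Let $t\to\infty$ and apply Lemma 5. Smooth functions are dense in $C(\Pi)$, so (a) follows. The same argument with the second part of Lemma 5 gives (b). ∎

## 5 Consequences for the Choice of Reuse Size and Likelihood Ratio

### 5.1 Benefit and Cost of the Barrier

For $K=1$, all coefficients of (8) vanish at deterministic policies. By (9), a run started within $o(1)$ of such a policy, however poor, is still within $o(1)$ of it in probability after $t/\alpha$ iterations, for every fixed $t$. For $K\ge2$, the starting point is forgotten on this same time scale. The next result gives the price in return.

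**Corollary 1.** *Suppose that $K\ge2$ and every state has a unique optimal action. Let $\eta^*$ be the optimal return. For either ratio,*
$$\lim_{T\to0}\frac1T\int(\eta^*-\eta)\,d\mu=\Big(1-\frac1K\Big)\sum_s(k_s-1).$$

**Proof.** Let $\pi^*$ be the optimal policy. The performance difference lemma [22] gives
$$\eta^*-\eta(\pi)=\frac1{1-\gamma}\sum_{s,a}d_\pi(s)\,\pi(a|s)\,|A^{\pi^*}(s,a)|.$$
Use the probabilities of the suboptimal actions as coordinates, and write them as $Ty_j$. Then $(\eta^*-\eta)/T\to\sum_jc_jy_j$ with all $c_j>0$. This quotient also lies between two fixed positive multiples of $\sum_jy_j$.

The region where some optimal action has probability below $1/2$ contributes an exponentially small amount to the integrals. On the remaining region, dominated convergence applies, and the limiting density is proportional to $\prod_jy_j^{-1/K}e^{-c_jy_j}$. Under this density, each $c_jy_j$ has mean $1-1/K$. ∎

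### 5.2 Exact versus Approximate Ratio at Long Horizons

The two ratios have the same limit ODE [2, Corollary 2]. Their long-run laws can nevertheless be far apart, and the approximate ratio is the one that protects against collapse.

**Corollary 2.** *Suppose that all policies have the same return.*

*(a) For the policy ratio and $K\ge3$,*
$$\mu\big(\min_a\pi(a|s)\le x\big)\le Cx^{1-2/K},$$
*where $C$ depends only on $K$ and $k_s$. In particular, $C$ does not depend on $\gamma$, the transitions or the number of states.*

*(b) There is a two-state MDP in which $\mu$ converges to a point mass at a deterministic policy as $\gamma\to1$. This happens for the policy ratio with $K=2$, and for the exact ratio with every $K\ge2$.*

**Proof.** For (a), condition on the policy at all states other than $s$. The determinant is affine in $\pi_s$ and positive, so $D=\sum_ac_a\pi(a|s)$ with all $c_a>0$. If $a_0$ maximizes $c_a$, then
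$$\pi(a_0|s)\le D/c_{a_0}\le1.$$
The conditional density of $\pi_s$ relative to the symmetric Dirichlet law with parameter $1-1/K$ is therefore at most $\pi(a_0|s)^{-1/K}$. So the conditional law is bounded by a constant $C(K,k_s)$ times a Dirichlet law with one parameter $1-2/K$ and the others $1-1/K$. Its Beta marginals give the bound.

For (b), let state 2 be absorbing with one action, and let all rewards be zero. At state 1, one action stays and the other exits to state 2. If $y$ is the exit probability, then $D=(1-\gamma)(1-\gamma+\gamma y)$. The density of $y$ is proportional to
$$\big(y(1-y)\big)^{-1/K}\Big(y+\frac{1-\gamma}\gamma\Big)^{-\nu}.$$
As $\gamma\uparrow1$, this increases to $y^{-1/K-\nu}(1-y)^{-1/K}$. The limit is integrable away from $0$. It fails to be integrable at $0$ exactly when $1/K+\nu\ge1$, and in that case all mass moves to $y=0$. The condition holds precisely in the listed cases. ∎

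In this example, noise alone leads the exact-ratio algorithm to stop exiting. For the policy ratio with $K\ge3$, the limit is $\operatorname{Beta}(1-2/K,\,1-1/K)$, so the exponent in (a) is sharp.

## 6 Conclusion

Under persistent noise, the bias from reusing trajectories acts as a regularizer with an explicit form. It moves the generator toward a parameterization-invariant operator, and for tabular policies it leads to the law (6). The reuse size and the likelihood ratio therefore decide whether the policy stays randomized, even though neither changes the limit ODE.

The closed form requires direct parameterization, an exact FIM, and additive noise of equal variance at all state-action pairs. Theorem 3 gives no convergence rate. For smooth policy classes with a sampled FIM, Theorem 1 identifies the diffusion, but we do not have a formula for its invariant law.

## Appendix A: Technical Proofs

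### A.1 Proof of Lemma 1

Let $\mathcal F_n$ be generated by everything drawn before iteration $n$. The matrix $R_n=\widehat M_nM(\theta_n)^{-1}$ is bounded. Given $\mathcal F_n$ and the $n$th gradient batch, its law depends only on $\theta_n$ and its mean is $I$.

Put $V_\xi(\theta)=w_\theta(\xi)U_\xi(\theta)$, and define the random vector fields
$$X_m(\theta)=\sqrt{\frac{2T}B}\sum_i\zeta_m^i\frac{V_{\xi_m^i}(\theta)}{w_{\theta_m}(\xi_m^i)},\qquad Y_m(\theta)=\frac1{(1-\gamma)B}\sum_iA^\theta(\xi_m^i)\frac{V_{\xi_m^i}(\theta)}{w_{\theta_m}(\xi_m^i)}.$$
Set both to zero for $m<0$. Then
$$u_n=\frac{R_n}K\sum_{m=n-K+1}^n\big(hX_m(\theta_n)+h^2Y_m(\theta_n)\big).$$

*Bounds.* The vectors $U_\xi$ are bounded, and $V_\xi$ and $A^\theta$ have bounded $C^2$ norms. The coefficients $M\nabla\eta$, $b$, $\Sigma_1$ and $\Sigma_2$ are bounded and Lipschitz. Under Assumption 2, these bounds are uniform in $\delta$ by Lemma 3, whose proof is purely algebraic.

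Let $\Lambda_m=\max_i1/w_{\theta_m}(\xi_m^i)$. Then $1\le\Lambda_m\le\Lambda$, and $\mathbb E\Lambda_m\le C$ because $d_\theta(\xi)\le w_\theta(\xi)$. The fields $X_m$ and $Y_m$ are bounded by a constant $C_0$ at $\theta_m$, and their $C^2$ norms are at most $C_0\Lambda_m$.

Let $C_1=4C_0\sup\|R_n\|$, and suppose that $|u_j|\le C_1h$ for all $j<n$. Projection is nonexpansive, so every field in the window is bounded at $\theta_n$ by $C_0(1+KC_1h\Lambda)\le2C_0$. Hence $|u_n|\le C_1h$, and the bound holds for all $n$ by induction. Also $|z_n|\le|u_n|$, since $\theta_n\in\Theta$. With $\bar X_m=X_m(\theta_m)$, we obtain
$$u_n=\frac hKR_n\sum_{m=n-K+1}^n\bar X_m+O(h^2\Lambda).\tag{10}$$

Normalize $\|f\|_{C^3}\le1$, and write $\approx$ for equality up to the error allowed in the lemma. Taylor's formula gives
$$f(\theta_{n+1})-f(\theta_n)=\nabla f(\theta_n)^\top u_n+\tfrac12u_n^\top\nabla^2f(\theta_n)u_n+\nabla f(\theta_{n+1})^\top z_n+O(h^3+h|z_n|).$$

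*The quadratic term.* The matrix $Q(\theta)=\mathbb E_\theta[R^\top\nabla^2f(\theta)R]$ is Lipschitz. By (10),
$$\tfrac12\mathbb E[u_n^\top\nabla^2f(\theta_n)u_n]\approx\frac\alpha{2K^2}\sum_{l,m=n-K+1}^n\mathbb E\big[\bar X_l^\top Q(\theta_{\max(l,m)})\bar X_m\big].$$
Given $\mathcal F_m$, the vector $\bar X_m$ has mean zero and covariance $2T\Sigma_1(\theta_m)$. So the terms with $l\ne m$ vanish. Since $\mathbb E_\theta[R\Sigma_1R^\top]=\Sigma_1+\Sigma_2$, we get
$$\tfrac12\mathbb E[u_n^\top\nabla^2f(\theta_n)u_n]\approx\frac{\alpha T}K\,\mathbb E\operatorname{tr}\big((\Sigma_1+\Sigma_2)\nabla^2f\big)(\theta_n).\tag{11}$$

*The linear term.* Conditioning removes $R_n$. In the terms containing $Y_m$, we may replace $\theta_n$ by $\theta_m$. Since $\mathbb E[Y_m(\theta_m)\mid\mathcal F_m]=(M\nabla\eta)(\theta_m)$, their total is
$$\approx\alpha\,\mathbb E(\nabla f^\top M\nabla\eta)(\theta_n).\tag{12}$$

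The remaining part is $\frac hK\sum_m\mathbb E\phi_m(\theta_n)$, where $\phi_m=\nabla f^\top X_m$ has $C^2$ norm at most $C\Lambda_m$. We have $\mathbb E\phi_m(\theta_m)=0$ and
$$\phi_m(\theta_n)=\phi_m(\theta_m)+\nabla\phi_m(\theta_m)^\top\sum_{j=m}^{n-1}(u_j+z_j)+O(h^2\Lambda).$$
Insert (10), and use $\mathbb E\Lambda_m\le C$ to bound the contribution of its remainder. This gives
$$h\,\mathbb E\phi_m(\theta_n)\approx\frac\alpha K\sum_{j=m}^{n-1}\sum_{l=j-K+1}^j\mathbb E\big[\nabla\phi_m(\theta_m)^\top R_j\bar X_l\big].$$

Conditioning removes $R_j$, because $j\ge l,m$. Each remaining factor is linear in the noise of its own batch, so only $l=m$ survives. That index occurs once for every $j$. By (2),
$$\mathbb E\big[\nabla\phi_m(\theta_m)^\top\bar X_m\mid\mathcal F_m\big]=2T\big(\operatorname{tr}(\Sigma_1\nabla^2f)+b^\top\nabla f\big)(\theta_m).$$
Finally, $K^{-2}\sum_m(n-m)=(K-1)/(2K)$. The remaining part is therefore
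$$\approx\alpha T\big(1-\tfrac1K\big)\,\mathbb E\big(\operatorname{tr}(\Sigma_1\nabla^2f)+b^\top\nabla f\big)(\theta_n).\tag{13}$$
The expressions in (11), (12) and (13) add up to $\alpha\,\mathbb E\mathcal L_Kf(\theta_n)$. ∎

### A.2 Proof of Lemma 2

Put $f_n=v((n_0+N-n)\alpha,\cdot)$. Then $f_n=f_{n+1}+\alpha\mathcal L_Kf_{n+1}+O(\alpha^2)$. The difference to be bounded equals
$$\sum_{n\in I}\mathbb E[f_{n+1}(\theta_{n+1})-f_n(\theta_n)].$$
Apply Lemma 1 to $f_{n+1}$ in each term. Indices $n<K$ contribute $O(h)$, as do the at most $K$ projection terms preceding $I$. The errors thus sum to $O(h\Lambda(1+Z_I))$. The terms $\nabla f_{n+1}(\theta_{n+1})^\top z_n$ contribute $O(Z_I)$, and they vanish under the Neumann condition. ∎

### A.3 Proof of Lemma 3

For tangent vectors $u$ and $v$,
$$u^\top Fv=\sum_{s,a}d_\pi(s)\frac{u_{s,a}v_{s,a}}{\pi(a|s)},\qquad \psi(s,a)^\top v=\frac{v_{s,a}}{\pi(a|s)}.$$
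Substitution verifies the formulas for $F^{-1}$ and $U$.

Apply Cramer's rule to $d_\pi^\top(I-\gamma P_\pi)=(1-\gamma)\rho_0^\top$. It shows that $D(\pi)d_\pi(s)$ is the determinant of $I-\gamma P_\pi$ with row $s$ replaced by $(1-\gamma)\rho_0^\top$. The replaced row is the only one that depends on $\pi_s$. Hence
$$\nabla_s\log d_\pi(s)=-\nabla_s\log D.$$
It follows that block $s$ of $W$ is $-C_s\nabla_s\log D/d_\pi(s)$. In other words, $W=-F^{-1}\nabla\log D$.

Next, at $\xi=(s,a)$ we have
$$-\operatorname{tr}(F^{-1}H)=\psi^\top U=\frac{1-\pi(a|s)}{d_\pi(s)\pi(a|s)}.$$
Block $s$ of the first term in (5) is therefore
$$\frac{\sum_a(1-\pi(a|s))(e_a-\pi_s)}{d_\pi(s)}=\frac{\mathbf 1-k_s\pi_s}{d_\pi(s)}=\frac{C_s\nabla_s\log p}{d_\pi(s)}.$$
This proves the formula for $b$, and with it (8).

Taking $\chi=1$ and using Theorem 2(b) gives $\operatorname{div}F^{-1}=F^{-1}\nabla\log(pD)$. Since $1-\nu=\chi(1-1/K)$, the drift of the right side of (7) is
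$$TF^{-1}\nabla\log(qpD)=F^{-1}\nabla\big(\eta+\lambda\log(pD^\chi)\big).$$
This is the drift of $\mathcal L_K$, and the second-order terms also agree. ∎

### A.4 Proof of Lemma 4

Let $k=\max_sk_s$ and $0<\varepsilon<1/(2k)$. Define
$$\ell(x)=\log\frac2{x+\varepsilon},\qquad \Phi_\varepsilon(\pi)=\sum_{s,a}\int_0^{\pi(a|s)}\ell(x)\,dx,\qquad J_\varepsilon(\pi)=\sum_{s,a}\ell(\pi(a|s))\ge0.$$
The quantities $\Phi_\varepsilon$, $x\ell(x)$ and $x\ell'(x)$ are bounded uniformly in $\varepsilon$. By (8), the coordinate $x=\pi(a|s)$ has diffusion coefficient $O(x)$ and drift $\lambda/d_\pi(s)+O(x)$. Thus
$$\mathcal L_K\Phi_\varepsilon\ge\lambda J_\varepsilon-C,\tag{14}$$
with $C$ independent of $\varepsilon$.

By the optimality conditions for the projection, block $s$ of $z_n$ is $\sum_ac_{s,a}(e_a-\mathbf 1/k_s)$ with $c_{s,a}\ge0$. Moreover, $c_{s,a}>0$ only if $\pi_{n+1}(a|s)=\delta$. The function $\ell$ is decreasing, and some action at $s$ has probability at least $1/k$. Once $\delta\le\varepsilon$, it follows that
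$$\nabla\Phi_\varepsilon(\pi_{n+1})^\top z_n\ge\frac{\ell(\delta)-\ell(1/k)}k\sum_{s,a}c_{s,a}\ge\kappa_\varepsilon|z_n|,\qquad \kappa_\varepsilon=\frac1k\log\frac1{2k\varepsilon}.$$

Sum Lemma 1 for $\Phi_\varepsilon$ over $I$, and use (14). We get
$$\kappa_\varepsilon Z_I\le C(1+t)+C_\varepsilon h\Lambda(1+t+Z_I).$$
Hence $\limsup_{\alpha\to0}\sup_IZ_I\le C(1+t)/\kappa_\varepsilon$. Now let $\varepsilon\to0$. ∎

### A.5 Proof of Lemma 5

*The case $K\ge2$.* Let $f$ and $g$ be smooth, and integrate (7) by parts on $\Pi_r$. On a face $\pi(a|s)=r$, the normal component of $F^{-1}\nabla g$ is $O(r)$, while the integral of $q$ is $O(r^{-1/K})$. The boundary terms vanish as $r\to0$, so
$$\int f\,\mathcal L_Kg\,d\mu=-T\int\nabla f^\top F^{-1}\nabla g\,d\mu.$$

Put $v_t=S_tg$. Then $|v_t|\le\|g\|_\infty$, $\mu(v_t)=\mu(g)$, and
$$\frac d{dt}\operatorname{Var}_\mu(v_t)=-2T\int\nabla v_t^\top F^{-1}\nabla v_t\,d\mu.$$
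The integral on the right tends to zero along some sequence $t_j\to\infty$. On each $\Pi_r$, both $q$ and $F^{-1}$ are bounded above and below, so the ordinary Poincaré inequality applies. It gives
$$\limsup_j\operatorname{Var}_\mu(v_{t_j})\le4\|g\|_\infty^2\,\mu(\Pi\setminus\Pi_r).$$
Let $r\to0$. Since the variance is nonincreasing in $t$, it tends to zero.

Interior parabolic estimates make $\{v_t\}_{t\ge1}$ equicontinuous on each $\Pi_\varepsilon$. Thus $v_t\to\mu(g)$ uniformly there. Outside $\Pi_\varepsilon$ we have $J_\varepsilon\ge\log(1/\varepsilon)$. So, uniformly on $\Pi$ as $t\to\infty$,
$$|v_t-\mu(g)|\le o(1)+\frac{2\|g\|_\infty J_\varepsilon}{\log(1/\varepsilon)}.$$
By (14),
$$\lambda\int_0^1S_rJ_\varepsilon\,dr\le S_1\Phi_\varepsilon-\Phi_\varepsilon+C,$$
and the right side is bounded uniformly in $\varepsilon$. Apply these two bounds to $v_{t+1}=\int_0^1S_rv_{t+1-r}\,dr$. We obtain
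$$\limsup_{t\to\infty}\|v_t-\mu(g)\|_\infty\le\frac{C\|g\|_\infty}{\log(1/\varepsilon)}.$$
Letting $\varepsilon\to0$ proves the claim.

*The case $K=1$.* For a function $f$ of $x=\pi(a|s)$ alone, (8) reads
$$\mathcal L_1f=\frac{x(1-x)}{d_\pi(s)}\big(Tf''+c(\pi)f'\big),\qquad |c(\pi)|\le c_0.$$
Here $c$ is bounded because $(C_sy)_a=x\sum_{a'\ne a}\pi(a'|s)(y_a-y_{a'})$ for every vector $y$. Take
$$f(x)=\cosh(\kappa/2)-\cosh\big(\kappa(x-\tfrac12)\big),\qquad \kappa=(c_0+1)/T.$$
Then $Tf''+c_0|f'|\le-\kappa$, and $f$ lies between two positive multiples of $x(1-x)$. Hence $\mathcal L_1f\le-c_1f$ for some $c_1>0$. It follows that $S_tf\le e^{-c_1t}f$, which proves the claim. ∎

## References

[1] S. Kakade. A natural policy gradient. *NeurIPS*, 2001.

[2] Y. Lin, Y. Wang and E. Zhou. Reusing historical trajectories in natural policy gradient via importance sampling: Convergence and convergence rate. arXiv:2403.00675.

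[3] T. Degris, M. White and R. Sutton. Off-policy actor-critic. *ICML*, 2012.

[4] D. Eckman and M. B. Feng. Green simulation optimization using likelihood ratio estimators. *Winter Simulation Conference*, 2018.

[5] T. Liu and E. Zhou. Simulation optimization by reusing past replications: Don't be afraid of dependence. *Winter Simulation Conference*, 2020.

[6] C. Ying et al. On the reuse bias in off-policy reinforcement learning. arXiv:2209.07074.

[7] A. Montenegro, F. Mansutti, M. Mussi, M. Papini and A. M. Metelli. Reusing trajectories in policy gradients enables fast convergence. *ICML*, 2026. arXiv:2506.06178.

[8] H. Zheng, W. Xie, M. B. Feng and K. Choy. Variance reduction based experience replay for policy optimization. arXiv:2602.05379.

[9] W. Chung, V. Thomas, M. C. Machado and N. Le Roux. Beyond variance reduction: Understanding the true impact of baselines on policy optimization. arXiv:2008.13773.

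[10] J. Mei et al. Understanding the effect of stochasticity in policy optimization. arXiv:2110.15572.

[11] J. Martens. New insights and perspectives on the natural gradient method. arXiv:1412.1193.

[12] S. L. Smith, D. Duckworth, S. Rezchikov, Q. V. Le and J. Sohl-Dickstein. Stochastic natural gradient descent draws posterior samples in function space. arXiv:1806.09597.

[13] E. Wong and M. Zakai. On the convergence of ordinary integrals to stochastic integrals. *Annals of Mathematical Statistics* 36, 1965.

[14] M. Fixman. Simulation of polymer dynamics. I. General theory. *Journal of Chemical Physics* 69, 1978.

[15] Z. Li, S. Malladi and S. Arora. On the validity of modeling SGD with stochastic differential equations (SDEs). *NeurIPS*, 2021.

[16] S. Wright. The distribution of gene frequencies in populations. *PNAS* 23, 1937.

[17] C. L. Epstein and R. Mazzeo. *Degenerate Diffusion Operators Arising in Population Biology*. Princeton University Press, 2013. arXiv:1110.0032.

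[18] O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva. *Linear and Quasi-linear Equations of Parabolic Type*. AMS, 1968.

[19] S. Amari and H. Nagaoka. *Methods of Information Geometry*. AMS, 2000.

[20] Y.-A. Ma, T. Chen and E. Fox. A complete recipe for stochastic gradient MCMC. *NeurIPS*, 2015.

[21] A. Agarwal, S. Kakade, J. Lee and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR* 22, 2021.

[22] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
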